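\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{defi}[teo]{Definition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{ass}[teo]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}

\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\algo}[3]{\refstepcounter{algo}\label{#1}
\begin{center}
\framebox[\textwidth]{\parbox{0.95\textwidth}{\vspace{\topsep}
{\bf Algorithm \thealgo: #2}\\[4pt] #3\vspace{\topsep}}}
\end{center}}

\title{Convex optimization with noise and any fixed fraction of false gradients:
almost optimal accuracy in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
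We study the minimization of a smooth strongly convex function of $n$ variables with condition
number $\kappa$. Function values carry an adversarial error of size at most $\varepsilon_f$. Each
gradient estimate meets a requested relative accuracy with probability at least $p$ and is
arbitrary otherwise. Analyses of linesearch methods for such problems stop at an optimality gap of
order $\kappa\varepsilon_f$ or larger. Let $d=\min\{n,\kappa\}$ and suppose that the problem
constants are known. For all fixed $p>0$ and $\gamma>0$, we give a randomized algorithm which
reaches, with high probability, a gap $O(d^\gamma\varepsilon_f)$. Its number of evaluations and
real arithmetic operations is polynomial in $n$, in $\log\kappa$ and in the logarithm of the ratio
between the initial gap bound and $\varepsilon_f$. The degree depends on $p$ and $\gamma$. If the
degree is allowed to grow like $\log\log d$, the gap becomes $O(\varepsilon_f)$, which is the best
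possible order for $p\le 1/2$ and $\kappa\ge3$. Analogous upper bounds hold for Lipschitz convex
functions on a ball. The main tool is a random walk on affine models of the objective which
shortens a list of candidate gradients.
\end{abstract}

\section{Introduction}

This paper is about the accuracy that efficient algorithms can attain on the convex problem
\begin{equation}\label{problem}
\min_{x\in\RR^n} f(x)
\end{equation}
when the values of $f$ are known up to an error $\varepsilon_f$ and the gradient estimates are
accurate only with some probability $p$.

Methods based on probabilistically accurate derivatives were analyzed with exact function values in
\cite{BSV,CS,GRVZ}, and with noisy values in \cite{BFM,BCS,JSX,SX,ZLHG}. They use function values
to protect the iteration against false gradients, and noise limits this protection. Let $f$ be
strongly convex with condition number $\kappa$. The complexity bound of Bellavia, Fabrizi and
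Morini \cite{BFM} for linesearch Newton-CG applies, with its worst-case constants, down to a gap of
order $\kappa^3\varepsilon_f$. The bounds of \cite{BCS,JSX} for gradient directions apply down to
order $\kappa\varepsilon_f$. The factor $\kappa$ has a simple origin. A gradient step may remove
only a fraction $1/\kappa$ of the gap, so below $\kappa\varepsilon_f$ the noise can hide the
difference between a good step and a bad one.

If $p>1/2$, the difficulty can be avoided by sampling the gradient repeatedly and following the
majority. If $p\le1/2$, sampling only gives a short list of candidates, and function values are
needed to choose among them. Trying all sequences of choices takes exponential time. The question
is whether an efficient algorithm must lose a fixed power of the condition number or of the
dimension in its final accuracy.

We show that it need not. Let $d=\min\{n,\kappa\}$. For $p,\gamma\in(0,1]$ we reach, with high
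probability, the gap
$$
48\,(2/p+d^{\gamma})\,\varepsilon_f ,
$$
and each halving of the bound on the gap costs
$$
n\left(\frac{2d\log(3\kappa)}{p\gamma}\right)^{O\left(p^{-2}\log\frac{2}{p\gamma}\right)}
$$
evaluations and arithmetic operations, up to a logarithmic factor for the confidence level. For
fixed $p$ and $\gamma$ the time is polynomial. For fixed $p$ and $\gamma=1/\log(3d)$, the gap is
$O(\varepsilon_f)$ and the exponent grows only like $\log\log d$. The algorithm must know $p$,
$\varepsilon_f$, the curvature bounds and a bound on the initial gap. It requests gradients with a
relative accuracy that is inverse polynomial in $\kappa/p$, and it does not use Hessians. We do not
prove that a gap $O(\varepsilon_f)$ can be reached in polynomial time.

Section \ref{sec2} contains the assumptions and two basic procedures. Section \ref{sec3} presents
the random walk which removes one candidate from a list. In Section \ref{sec4} we use it to build
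increasingly accurate tests, and we obtain the complexity bound for Lipschitz convex functions.
Section \ref{sec5} treats the strongly convex case, gives the lower bound on the gap and compares
the results with earlier work.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and $C$ denotes
absolute constants which may differ between occurrences.

\section{Our setting}\label{sec2}

Until Section \ref{sec5} we minimize $f$ over a closed ball $Q\subset\RR^n$ with center $x_c$ and
radius $R$, and we write $f_Q^*=\min_Q f$. Costs are measured in the real number model: an
arithmetic operation, a comparison, an elementary function and a uniform random draw each count as
one operation.

\subsection{Assumptions}

\begin{ass}{\rm (convexity and bounded slopes)}\label{assconv}
There is a map $f':Q\to\RR^n$ such that $\|f'(x)\|\le G$ and
$f(z)\ge f(x)+f'(x)^T(z-x)$ for all $x,z\in Q$.
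\end{ass}

\begin{ass}{\rm (noise in the values)}\label{assf}
An evaluation at $x$ returns $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\varepsilon_f$, where
$\varepsilon_f>0$.
\end{ass}

\begin{ass}{\rm (gradient estimates)}\label{assg}
There is $p\in(0,1]$ such that a request with point $x$ and tolerance $\eta\in(0,1/2]$ returns a
vector $g$ satisfying
$$
P\big(\|g-f'(x)\|\le\eta\|g\| \ \big|\ \mathcal F\big)\ge p,
$$
where $\mathcal F$ is the history up to the request.
\end{ass}

The constants $G$, $\varepsilon_f$ and $p$ are known. The errors in the values and the false
gradients may be chosen by an adversary who knows $f$ and the whole history, including the past
random choices of the algorithm. Assumptions \ref{assf} and \ref{assg} correspond to the bounded
noise model of \cite{BFM}, with $p=1-\delta_g$ and with $\eta$ in place of the product of the
steplength and the forcing term. We impose no lower bound on $p$ other than $p>0$.

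Fix a working precision $\Delta\ge3\varepsilon_f$. Increasing $G$ if necessary, suppose that
$GR\ge3\Delta$, and set
\begin{equation}\label{param}
\Lambda=\frac{GR}{\Delta},\qquad \bar d=\min\{n,\Lambda\},\qquad
m=\left\lfloor\frac2p\right\rfloor\ge2 .
\end{equation}
We write $u(x)=\tilde f(x)+\varepsilon_f$ for the outcome of an evaluation, so that
\begin{equation}\label{upper}
f(x)\le u(x)\le f(x)+2\varepsilon_f\le f(x)+\Delta .
\end{equation}

\subsection{Cuts, lists and tests}

\begin{defi}\label{defcut}
A \emph{cut} is an affine function $\ell$ with $\|\nabla\ell\|\le G$. Its \emph{violation} is
$$V(\ell)=\max_{z\in Q}\,\big(\ell(z)-f(z)\big),$$
and it is \emph{valid} if $V(\ell)\le0$. For $A>0$, an \emph{$A$-test} is a procedure which, given
a cut $h$, either \emph{refutes} it by returning $y\in Q$ with $f(y)<h(y)$, or \emph{accepts} it.
It may accept only if $V(h)\le A$.
\end{defi}

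A test applied to constant cuts minimizes $f$ by bisection, so our aim is an $A$-test with $A$
close to $\Delta$. The first step turns gradient samples into a list of cuts. It is the list
version of the clustering device of \cite{NY}. The confidence parameter $\beta\ge1$ is chosen in
Section \ref{sec4}.

\begin{lem}\label{lemraw}
Suppose that Assumptions \ref{assconv}--\ref{assg} hold. Given $y\in Q$ and $u(y)$, one can use
$B=\lceil8\beta/p\rceil$ gradient requests with $\eta=1/(60\Lambda)$ and $O(nB^2)$ operations to
form a list of at most $m$ cuts, all satisfying $\ell(y)=u(y)-\Delta$. Conditionally on the past,
the list contains a valid cut with probability at least $1-e^{-\beta}$.
\end{lem}

\begin{proof}
Let $r=\Delta/(30R)=2\eta G$. Call a sample popular if at least $pB/2$ samples lie within distance
$2r$ of it. Select greedily a maximal set of popular samples with mutual distances larger than
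$4r$. The balls of radius $2r$ around them are disjoint, so at most $m$ samples are selected.
Project each of them onto the ball $\{\|g\|\le G\}$ and form the cut
$\ell(z)=u(y)-\Delta+g^T(z-y)$.

An accurate sample is within $\eta G/(1-\eta)\le r$ of $f'(y)$. The number of accurate samples
stochastically dominates a binomial variable with parameters $B$ and $p$. By the Chernoff bound, it
is at least $pB/2$ with probability at least $1-e^{-pB/8}$. In that case every accurate sample is
popular. Hence some selected vector is within $5r$ of $f'(y)$, also after the projection. By
(\ref{upper}), its cut satisfies $\ell(z)-f(z)\le2\varepsilon_f-\Delta+10rR\le0$ on $Q$.
\end{proof}

We call this list the \emph{sampled list} at $y$. We shall also use the following standard property
of the shallow-cut ellipsoid method \cite[Section 3.3]{GLS}. There is an absolute constant $c_0>0$
such that, for an ellipsoid $E=\{x+M\xi:\|\xi\|\le1\}$ and a unit vector $e$, one can compute in
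$O(n^2)$ operations an ellipsoid $E'$ with
\begin{equation}\label{ell}
E'\supseteq\Big\{x+M\xi:\ \|\xi\|\le1,\ e^T\xi\le\frac1{2n}\Big\},\qquad
{\rm vol}\,E'\le \exp(-c_0/n)\,{\rm vol}\,E .
\end{equation}
The next lemma is a known fact about accuracy certificates \cite{NOR}. We include the short proof.

\begin{lem}\label{lemcert}
There is a deterministic scheme with the following behaviour. It proposes at most
$T\le C\bar d^{\,2}\log\Lambda$ points $y_t\in Q$. After each of them it receives an arbitrary
vector $a_t$ with $\|a_t\|\le2G$. At the end it returns weights $\omega_t\ge0$, with sum one, such
that
\begin{equation}\label{cert}
\sum_t\omega_t\,a_t^T(y_t-z)\le\Delta\qquad\mbox{for all }z\in Q .
\end{equation}
It uses at most $n(2\bar d\log\Lambda)^C$ operations.
\end{lem}

\begin{proof}
If $n>\Lambda$, take $T=\lceil4\Lambda^2\rceil$ and $y_1=x_c$, and let $y_{t+1}$ be the projection
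of $y_t-Ra_t/(2G\sqrt T)$ onto $Q$. Telescoping $\|y_t-z\|^2$ gives
$\sum_ta_t^T(y_t-z)\le2GR\sqrt T$, so uniform weights satisfy (\ref{cert}).

If $n\le\Lambda$, run the ellipsoid method starting from $Q$. A center outside $Q$ is separated
from $Q$ by a hyperplane. A center in $Q$ is proposed as $y_t$, and the halfspace
$a_t^T(z-y_t)\le0$ is retained. If $a_t=0$, we stop and put all the weight on $t$. Let
$\alpha=1/(8\Lambda)$. By (\ref{ell}), after $O(n^2\log\Lambda)$ steps the volume is smaller than
$\alpha^n{\rm vol}\,Q$. Thus, for every $z\in Q$, some point $z'\in(1-\alpha)z+\alpha Q$ has been
discarded, necessarily at a proposed point $y_t$. For this $t$,
$$a_t^T(y_t-z)\le a_t^T(z'-z)\le4\alpha GR=\Delta/2 .$$
By the minimax theorem, the explicit convex function
$$\omega\mapsto\sum_t\omega_ta_t^T(y_t-x_c)+R\Big\|\sum_t\omega_ta_t\Big\|$$
has minimum at most $\Delta/2$ on the simplex. A second use of the ellipsoid method minimizes it to
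within $\Delta/2$, at a cost polynomial in $n$ and $\log\Lambda$.
\end{proof}

A \emph{list oracle with slack} $\sigma\ge\Delta$ is a procedure which, given $y\in Q$, returns a
nonempty list of cuts, all satisfying $\ell(y)\ge f(y)-\sigma$. The following algorithm either
refutes a cut or bounds it from above by an average of such lists.

\algo{algdec}{Decomposition of a cut}{
Given a cut $h$ and a list oracle $\cO$. Perform Steps 1 and 2 for each point $y_t$ proposed by the
scheme of Lemma \ref{lemcert}.
\begin{itemize}\setlength{\itemindent}{1.2em}
\item[Step 1.] Evaluate $u(y_t)$. If $u(y_t)<h(y_t)$, stop: $y_t$ refutes $h$.
\item[Step 2.] Obtain $\cL_t=\cO(y_t)$. Let $\bar\ell_t$ be the arithmetic mean of its members,
and pass $a_t=\nabla\bar\ell_t-\nabla h$ to the scheme.
\item[Step 3.] When the scheme ends, return the lists $\cL_t$ and the weights $\omega_t$.
\end{itemize}}

\begin{lem}\label{lemdec}
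If $\cO$ has slack $\sigma$ and Algorithm \ref{algdec} does not refute $h$, then
\begin{equation}\label{dom}
\sum_t\omega_t\bar\ell_t(z)\ge h(z)-3\sigma\qquad\mbox{for all }z\in Q .
\end{equation}
In particular, if the mean of every list has violation at most $v\ge0$, then accepting $h$ at
Step 3 gives a $(v+3\sigma)$-test.
\end{lem}

\begin{proof}
By (\ref{upper}) and Step 1,
$(\bar\ell_t-h)(y_t)\ge f(y_t)-\sigma-u(y_t)\ge-\sigma-\Delta$. Moreover,
$(\bar\ell_t-h)(z)=(\bar\ell_t-h)(y_t)-a_t^T(y_t-z)$. Averaging and using (\ref{cert}) gives
(\ref{dom}). If $\bar\ell_t\le f+v$ on $Q$ for every $t$, then (\ref{dom}) gives
$h\le f+v+3\sigma$ on $Q$.
\end{proof}

\section{Shortening the lists}\label{sec3}

Suppose that an $A$-test is available. The \emph{filtered list} at $y$ is the sampled list without
the members that the test refutes. A valid cut is never removed, and the remaining cuts have
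violation at most $A$. The mean of the filtered list therefore has violation at most $(1-1/m)A$,
provided that the sampled list contains a valid cut. By Lemma \ref{lemdec} we obtain an $A'$-test
with
\begin{equation}\label{slow}
A'=(1-1/m)A+3\Delta .
\end{equation}
This step can be repeated. However, every repetition multiplies the cost by a polynomial and gains
only a constant factor, so (\ref{slow}) alone leads to quasi-polynomial time. In this section we
gain a power of $A/\Delta$ at a polynomial price.

Fix $0<v\le A$ and let $\rho=A/v$.

\begin{defi}\label{deforacle}
A \emph{$(j,\sigma)$-oracle} is a list oracle with slack $\sigma$ whose lists have at most $j$
members and satisfy the following conditions.
\begin{enumerate}
\item[(i)] Every member has violation at most $A$.
\item[(ii)] A list with two or more members contains a valid cut.
\item[(iii)] The member of a one-element list has violation at most $v$.
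\end{enumerate}
\end{defi}

The filtered lists form an $(m,\Delta)$-oracle. We now turn a $(j,\sigma)$-oracle into a
$(j-1,\sigma')$-oracle. The shorter list returned at $x$ need not be a sublist of the one observed
at $x$. It may come from a distant point, as long as its members are nearly tight at $x$. We look
for such a list by a random walk, which repeatedly replaces a cut with a random term of its
decomposition. If many walks find nothing, the starting cut probably has small violation, and we
return it alone.

Set
\begin{equation}\label{walkparam}
\sigma'=16m^2\rho\,\sigma,\qquad D=\lceil m\log(4\rho)\rceil,\qquad N=\lceil4\rho\beta\rceil .
\end{equation}

\algo{algshort}{A shorter list at $x$}{
Given $x\in Q$ and a $(j,\sigma)$-oracle $\cO$ with $2\le j\le m$.
\begin{itemize}\setlength{\itemindent}{1.2em}
\item[Step 1.] Evaluate $\bar u=u(x)$. Call a list \emph{tight} if all its members satisfy
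$\ell(x)\ge\bar u-\sigma'$. Apply the following rules to every list obtained from $\cO$ in Steps 2
and 3, before any other use of it.
\begin{itemize}
\item[(a)] If it has two or more members, delete those with $\ell(x)>\bar u$.
\item[(b)] If it is now tight and has fewer than $j$ members, return it.
\end{itemize}
\item[Step 2.] Obtain $\cL^0=\cO(x)$ and choose any $h^0\in\cL^0$.
\item[Step 3.] Perform $N$ walks. Each starts from $(\cL,h)=(\cL^0,h^0)$ and makes at most $D$
moves of the following form.
\begin{itemize}
\item[3.1] Apply Algorithm \ref{algdec} to $h$ and $\cO$. If $h$ is refuted, return
$\cL\setminus\{h\}$.
\item[3.2] Draw $t$ with probabilities $\omega_t$. If $\cL_t$ is not tight, abandon this walk.
\item[3.3] Set $\cL=\cL_t$ and draw $h$ uniformly from $\cL$.
\end{itemize}
\item[Step 4.] Return $\{h^0\}$.
\end{itemize}}

\subsection{Analysis of the stochastic process}

Our procedures will be nested, and they can go wrong in two ways. We say that a \emph{fault} occurs
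when a sampled list contains no valid cut, or when a call of Algorithm \ref{algshort} executes
Step 4 with $V(h^0)>v$, for the value of $v$ used in that call. From now on, a statement that a
procedure is a test or an oracle means that it meets its definition as long as no fault has
occurred. All loops are capped at their stated lengths, and the run is stopped if a list becomes
empty. Hence faults do not affect the cost bounds.

\begin{lem}\label{lemcorrect}
Algorithm \ref{algshort} is a $(j-1,\sigma')$-oracle.
\end{lem}

\begin{proof}
A valid cut satisfies $\ell(x)\le f(x)\le\bar u$, so rule (a) never deletes it. The lists therefore
satisfy Definition \ref{deforacle} after rule (a) as well. The members of a tight list satisfy
$\ell(x)\ge f(x)-\sigma'$. This settles the lists returned by rule (b).

The members of $\cL^0$ satisfy $\ell(x)\ge f(x)-\sigma\ge\bar u-2\sigma$, so $\cL^0$ is tight. By
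rule (b), every current list $\cL$ of a walk is tight and has exactly $j\ge2$ members. Thus it
contains a valid cut, which remains in $\cL\setminus\{h\}$ when $h$ is refuted. Finally, the output
of Step 4 satisfies (iii) unless it is a fault.
\end{proof}

The next lemma is the main step of the paper. Along a walk we follow two quantities: the excess of
the cut over $f$ at a point where $h^0$ is badly violated, and the distance of the cut from $\bar u$
at $x$. By (\ref{dom}), the mean of the first can decrease only slowly, and the mean of the second
can increase only slowly. On the other hand, the walk soon meets a valid cut, whose excess is
nonpositive. The initial excess must then be carried by walks that end earlier, and the bound on
the second quantity shows that few of these are abandoned.

\begin{lem}\label{lemwalk}
Suppose that $\sigma'\le v$. Consider a call of Algorithm \ref{algshort}, and condition on a
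history up to its start in which no fault has occurred. The probability that the first fault occurs
at Step 4 of this call is at most $e^{-\beta}$.
\end{lem}

\begin{proof}
Condition on the history up to the start of one walk. We may suppose that no fault has occurred and
that $V(h^0)>v$. Fix $w\in Q$ with $h^0(w)-f(w)>v$. Say that a move \emph{exits} if, during it, the
call returns a list or a fault occurs in a subordinate procedure. We show that the walk exits with
probability at least $1/(4\rho)$.

Let $X_0=h^0(w)-f(w)$ and $S_0=\bar u-h^0(x)$, so that $X_0>v$ and $0\le S_0\le2\sigma$. After move
$i$, define
$$
(X_i,S_i)=\left\{\begin{array}{ll}
(A,\ 0)&\mbox{if the move exits,}\\[2pt]
(\bar\ell_t(w)-f(w),\ \bar u-\bar\ell_t(x))&\mbox{if the walk is abandoned at }\cL_t,\\[2pt]
(h(w)-f(w),\ \bar u-h(x))&\mbox{if a new cut $h$ is drawn.}
\end{array}\right.
$$
By (i), $X_i\le A$. In a move that does not exit, every member of every $\cL_t$ satisfies
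$\ell(x)\le\bar u$. Indeed, rule (a) enforces this for longer lists, and a one-element list with
$\ell(x)>\bar u$ would have been returned by rule (b). Hence $S_i\ge0$. If the walk is abandoned,
one of the at most $m$ members of $\cL_t$ has $\bar u-\ell(x)>\sigma'$, and so $S_i>\sigma'/m$.

Let $\mathcal F_{i-1}$ be the history before move $i$. Whenever this move is made,
\begin{equation}\label{drift}
\E[X_i\,|\,\mathcal F_{i-1}]\ge X_{i-1}-3\sigma,\qquad
\E[S_i\,|\,\mathcal F_{i-1}]\le S_{i-1}+3\sigma .
\end{equation}
To see this, condition further on the outcome of Step 3.1. If the move exits, then
$X_i=A\ge X_{i-1}$ and $S_i=0\le S_{i-1}$. Otherwise, the means of $X_i$ and $S_i$ over the draws in
Steps 3.2 and 3.3 are
$$
\sum_t\omega_t\bar\ell_t(w)-f(w)\qquad\mbox{and}\qquad\bar u-\sum_t\omega_t\bar\ell_t(x),
$$
and we apply (\ref{dom}) at $z=w$ and at $z=x$.

Let $\tau$ be the first move that exits, abandons the walk or draws a valid cut. If there is no
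such move, let $\tau=D$. Denote by $P_{\rm ex}$ and $P_{\rm ab}$ the probabilities that move $\tau$
exits or abandons the walk, and by $P_{\rm end}$ the probability that there is no such move. The
list in Step 3.3 contains a valid cut, so each move is of one of the three kinds with conditional
probability at least $1/m$. Consequently,
$$
\E[\tau]\le m,\qquad P_{\rm end}\le(1-1/m)^D\le\frac1{4\rho}.
$$
The stopping time $\tau$ is bounded, and $3m\sigma\le\sigma'/4\le v/4$. Summing (\ref{drift}) up to
$\tau$ gives
$$
\E[X_\tau]\ge v-3m\sigma\ge\frac{3v}4,\qquad \E[S_\tau]\le2\sigma+3m\sigma\le4m\sigma .
$$
By Markov's inequality, $P_{\rm ab}\le4m^2\sigma/\sigma'=1/(4\rho)$. If move $\tau$ draws a valid
cut then $X_\tau\le0$, and $X_\tau\le A$ in all other cases. Therefore
$$
\frac{3v}4\le A\,(P_{\rm ex}+P_{\rm ab}+P_{\rm end})\le A\,P_{\rm ex}+\frac v2 ,
$$
that is, $P_{\rm ex}\ge1/(4\rho)$. The algorithm cannot recognize a valid cut and may continue
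after $\tau$, but this can only increase the probability of an exit.

The first fault can occur at Step 4 only if none of the $N$ walks exits. The bound above holds
conditionally at the start of each walk, so this event has probability at most
$(1-1/(4\rho))^N\le e^{-\beta}$.
\end{proof}

We now apply the construction $m-1$ times. Let
\begin{equation}\label{kstar}
K_*=(17m^2)^m .
\end{equation}

\begin{lem}\label{lemfast}
Let $K\ge K_*$. From a $K\Delta$-test one obtains a $K'\Delta$-test with
\begin{equation}\label{fast}
\frac{K'}{K_*}=\left(\frac K{K_*}\right)^{1-1/m}.
\end{equation}
The new test applies Algorithm \ref{algdec} to the oracle formed by $m-1$ nested copies of
Algorithm \ref{algshort} over the filtered lists, with $\rho=K^{1/m}/(16m^2)$. Each copy satisfies
the hypothesis of Lemma \ref{lemwalk}.
\end{lem}

\begin{proof}
Take $A=K\Delta$. Then $\rho\ge1$ and $v=A/\rho=16m^2K^{1-1/m}\Delta$. Start from the
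$(m,\Delta)$-oracle of filtered lists. By Lemma \ref{lemcorrect}, each copy of Algorithm
\ref{algshort} lowers the bound on the list length by one and multiplies the slack by
$16m^2\rho=K^{1/m}$. We end with a $(1,\sigma_1)$-oracle, where $\sigma_1=K^{1-1/m}\Delta$. All the
slacks are at most $\sigma_1\le v$. By Lemma \ref{lemdec}, the resulting test has tolerance
$$
v+3\sigma_1\le17m^2K^{1-1/m}\Delta=K'\Delta .\qedhere
$$
\end{proof}

\section{Decreasing tolerance in the tests}\label{sec4}

The recursion (\ref{fast}) needs a starting test. The following one has a tolerance bounded in
terms of the dimension, which makes the final cost polylogarithmic in $\Lambda$ for fixed $n$, $p$
and $\gamma$. It adapts the classical idea of climbing near the center of an ellipsoid until a
shallow cut is found \cite{NY,GLS}.

\begin{lem}\label{leminit}
There is a $1026\,\bar d^{\,3}\Delta$-test which uses at most $(m\bar d\log\Lambda)^C$ values and
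sampled lists, and at most $n(m\bar d\log\Lambda)^C$ further operations.
\end{lem}

\begin{proof}
If $n>\Lambda$, evaluate $u(x_c)$. Either $u(x_c)<h(x_c)$ and $h$ is refuted, or
$V(h)\le\Delta+2GR\le3\Lambda\Delta$ and we accept.

Let $n\le\Lambda$, and set
$$
A_1=513n^3\Delta,\quad r=\frac1{4n},\quad\chi=\frac1{512n^3},\quad
W=\{z\in Q:\ h(z)-f(z)\ge A_1\}.
$$
We maintain an ellipsoid $E=\{y(\xi):\|\xi\|\le1\}\supseteq W$, where $y(\xi)=x+M\xi$, starting
from $E=Q$. Each round either refutes $h$ or performs an update (\ref{ell}).

To \emph{probe} a unit vector $e$, consider $y=y(re)$. If $y\notin Q$, a hyperplane through $y$
separating it from $Q$ gives a unit vector $e'$ with $e'^T\xi\le r$ whenever $y(\xi)\in Q$. We then
update $E$ with $e'$ and end the round. If $y\in Q$ and $u(y)<h(y)$, then $h$ is refuted. Otherwise
the probe returns
$$U=u(y)-\Delta-h(y)+A_1\ \ge\ A_1-\Delta\ \ge\ \Delta/\chi .$$

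A round starts by probing an arbitrary unit vector $e$. Using the value $u(y)$ just computed, form
the sampled list at $y=y(re)$. For each member $\ell$ write
$$
\psi(\xi)=(\ell-h)(y(\xi))+A_1=U+a^T(\xi-re),
$$
and, if $a\ne0$, probe $\hat a=a/\|a\|$. If some probe returns $U'\ge(1+\chi)U$, replace $(e,U)$ by
the corresponding pair $(\hat a,U')$ and repeat. If none does, update $E$ with the current $e$. The
probe values are at least $\Delta$ and differ by at most $4GR+\Delta$, so a round has
$O(n^3\log\Lambda)$ repetitions.

We check that the last kind of update preserves $W$. Suppose $W\ne\emptyset$, and let $\ell$ be a
valid member of the last list. Then $\psi(\xi)\le0$ whenever $y(\xi)\in W$. Since
$\|\xi-re\|\le2$, this forces $\|a\|\ge U/2$. If $\|\hat a-e\|>r$, the probe of $\hat a$ would have
returned
$$
U'\ge\psi(r\hat a)-\Delta=U+\frac r2\|a\|\,\|\hat a-e\|^2-\Delta
\ge U+2\chi U-\Delta\ge(1+\chi)U .
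$$
Hence $\|\hat a-e\|\le r$. For $y(\xi)\in W$, the inequalities $\psi(\xi)\le0<U$ give
$\hat a^T\xi\le r$, and thus $e^T\xi\le2r=1/(2n)$, as required.

We accept $h$ when ${\rm vol}\,E<\alpha^n{\rm vol}\,Q$, where $\alpha=1/(4\Lambda)$. This takes
$O(n^2\log\Lambda)$ rounds. If $V(h)>2A_1$ and the violation is attained at $w$, then $W$ contains
$(1-\alpha)w+\alpha Q$, because $h-f$ is $2G$-Lipschitz and $4\alpha GR=\Delta\le A_1$. Such a cut
is therefore never accepted.
\end{proof}

The complete method is as follows.

\algo{algmain}{Minimization over $Q$}{
Given $\Delta\ge3\varepsilon_f$, $\gamma\in(0,1]$ and $\beta\ge1$.
\begin{itemize}\setlength{\itemindent}{1.2em}
\item[Step 1.] Take the test of Lemma \ref{leminit}, regarded as a $K_*\bar d^{\,3}\Delta$-test.
\item[Step 2.] Improve it $s_1=\lceil m\log(3/\gamma)\rceil$ times by Lemma \ref{lemfast}.
\item[Step 3.] Improve it $s_2=\lceil m\log K_*\rceil$ times by (\ref{slow}).
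\item[Step 4.] Set $\hat x=x_c$, $c_+=u(x_c)$ and $c_-=c_+-(\Lambda+1)\Delta$. While
$c_+-c_->\Delta$, apply the final test to the constant $c=(c_-+c_+)/2$. If it is refuted by $y$,
set $\hat x=y$ and $c_+=c$. Otherwise set $c_-=c$.
\item[Step 5.] Return $\hat x$. A run stopped by an empty list returns $x_c$.
\end{itemize}}

Steps 1--3 only define nested procedures. These are executed in Step 4.

\subsection{Complexity analysis}

\begin{teo}\label{teoball}
Suppose that Assumptions \ref{assconv}--\ref{assg} hold. Let $\Delta\ge3\varepsilon_f$, let
$\Lambda\ge3$ and $\bar d$ be as in (\ref{param}), and let $\gamma\in(0,1]$ and $\delta\in(0,1)$.
There is a randomized algorithm which, with probability at least $1-\delta$, returns $\hat x\in Q$
with
$$
f(\hat x)-f_Q^*\le\left(\frac8p+\bar d^{\,\gamma}\right)\Delta .
$$
It requests gradients with $\eta=1/(60\Lambda)$. The number of function and gradient evaluations is
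at most
\begin{equation}\label{costball}
\left(\frac{2\bar d\log\Lambda}{p\gamma}\right)^{Cp^{-2}\log\frac2{p\gamma}}\log\frac2\delta ,
\end{equation}
and the number of operations is at most $n$ times this quantity.
\end{teo}

\begin{proof}
Consider first a run of Algorithm \ref{algmain} without faults. Step 1 is legitimate because
$K_*\ge1026$. By (\ref{fast}), after $s$ improvements in Step 2 the tolerance is
$K_*\bar d^{\,3(1-1/m)^s}\Delta$. It never falls below $K_*\Delta$, so Lemma \ref{lemfast} remains
applicable, and for $s=s_1$ it is at most $K_*\bar d^{\,\gamma}\Delta$. By (\ref{slow}), the
tolerance after Step 3 is
$$
A\le3m\Delta+e^{-s_2/m}K_*\bar d^{\,\gamma}\Delta\le(3m+\bar d^{\,\gamma})\Delta .
$$
In Step 4, the inequalities $f(\hat x)\le c_+$ and $c_-\le f_Q^*+A$ hold initially. They are
preserved because a constant $c$ has violation $c-f_Q^*$. Hence
\begin{equation}\label{onerun}
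f(\hat x)-f_Q^*\le(3m+\bar d^{\,\gamma}+1)\Delta .
\end{equation}

Next we bound the cost. An improvement in Step 2 adds $m+1$ levels of procedures: the filter,
$m-1$ copies of Algorithm \ref{algshort} (each with its own decompositions), and the final
decomposition. An improvement in Step 3 adds two levels. The depth of the tree of calls is
therefore at most
$$
q=(m+1)s_1+2s_2+3\le Cm^2\log(m/\gamma).
$$
In every use of Lemma \ref{lemfast} we have $\rho\le(17/16)\bar d^{\,3/m}\le2\bar d^{\,2}$.
Algorithm \ref{algshort} calls its oracle at most $1+NDT$ times. By (\ref{walkparam}) and Lemmas
\ref{lemraw}, \ref{lemcert} and \ref{leminit}, each procedure makes at most
$$Z=(m\bar d\beta\log\Lambda)^C$$
direct calls and evaluations, and at most $nZ$ operations of its own. The tree has at most $(2Z)^q$
nodes.

By Lemmas \ref{lemraw} and \ref{lemwalk}, the call at any given position of the tree produces the
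first fault with probability at most $e^{-\beta}$. Choose the least integer $\beta\ge1$ with
$e^{-\beta}(2Z)^q\le1/2$. Since $Z$ is polynomial in $\beta$, we have
$\beta\le Cq\log(qm\bar d\log\Lambda)$, and thus $2Z\le(m\bar d\gamma^{-1}\log\Lambda)^C$. A run is
then free of faults with probability at least $1/2$, conditionally on all earlier history. Its cost
is bounded by the first factor in (\ref{costball}).

Finally, perform $\lceil\log_2(1/\delta)\rceil$ runs, evaluate $u$ at their outputs, and keep the
output with the smallest value. With probability at least $1-\delta$, one of the runs satisfies
(\ref{onerun}). By (\ref{upper}), the selection loses at most $\Delta$. The claim follows from
$3m+2\le8/p$.
\end{proof}

\section{Strongly convex case}\label{sec5}

We return to problem (\ref{problem}), for the class of functions considered in \cite{BFM}.

\begin{ass}{\rm (curvature bounds)}\label{asssc}
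The function $f$ is twice continuously differentiable, and
$\lambda_1I\preceq\nabla^2f(x)\preceq\lambda_nI$ on $\RR^n$ for known constants
$0<\lambda_1\le\lambda_n$.
\end{ass}

Let $x^*$ be the minimizer, $f^*=f(x^*)$, $\kappa=\lambda_n/\lambda_1$ and $d=\min\{n,\kappa\}$.
Assumptions \ref{assf} and \ref{assg} are now understood on $\RR^n$, with $f'=\nabla f$.

\begin{teo}\label{teosc}
Suppose that Assumptions \ref{assf}, \ref{assg} and \ref{asssc} hold. Let $x_0$ and
$F_0\ge f(x_0)-f^*$ be given, let $\gamma\in(0,1]$ and $\delta\in(0,1)$, and set
$J=\lceil\log_2(2+F_0/\varepsilon_f)\rceil$. There is a randomized algorithm which, with
probability at least $1-\delta$, returns $\hat x$ with
$$
f(\hat x)-f^*\le48\left(\frac2p+d^\gamma\right)\varepsilon_f .
$$
It requests gradients with $\eta^{-1}=3840\,\kappa\,(2/p+d^\gamma)$. The number of function and
gradient evaluations is at most
\begin{equation}\label{costsc}
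\left(\frac{2d\log(3\kappa)}{p\gamma}\right)^{Cp^{-2}\log\frac2{p\gamma}}J\log\frac{2J}\delta ,
\end{equation}
and the number of operations is at most $n$ times this quantity.
\end{teo}

\begin{proof}
Let $K=16/p+8d^\gamma$. We work in stages, starting from $(x,F)=(x_0,F_0)$. Suppose that
$f(x)-f^*\le F$ and $F\ge6K\varepsilon_f$. The ball $Q$ with center $x$ and radius
$R=\sqrt{2F/\lambda_1}$ contains $x^*$, and Assumption \ref{assconv} holds on it with
$G=2\lambda_nR$. Take $\Delta=F/(2K)\ge3\varepsilon_f$. Then $\Lambda=8\kappa K$ and
$\bar d\le8Kd$, so that
$$
\bar d^{\,\gamma/2}\le\sqrt{8Kd^\gamma}\le K/2+4d^\gamma .
$$
Apply Theorem \ref{teoball} with $\gamma/2$ and $\delta/J$ in place of $\gamma$ and $\delta$. With
probability at least $1-\delta/J$, it returns a point whose gap is at most
$$(8/p+K/2+4d^\gamma)\Delta=K\Delta=F/2 .$$
We replace $x$ by this point and $F$ by $F/2$. After at most $J$ stages we have
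$F<6K\varepsilon_f$, which is the stated accuracy, and a union bound gives the stated probability.
Finally, $\bar d\le192\,d^2/p$ and $\log\Lambda\le Cp^{-1}\log(3\kappa)$, so (\ref{costball})
implies (\ref{costsc}).
\end{proof}

\begin{cor}\label{cormain}
Under the assumptions of Theorem \ref{teosc}, let $p$ be fixed. The following statements hold with
probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] For every fixed $\gamma\in(0,1]$, a gap $O(d^\gamma\varepsilon_f)$ is reached with a
number of evaluations and operations that is polynomial in $n$, $\log(3\kappa)$, $J$ and
$\log(2/\delta)$. The number of evaluations is also bounded, independently of $n$, by a polynomial
in $\kappa$, $J$ and $\log(2/\delta)$.
\item[(ii)] A gap of at most $240\,\varepsilon_f/p$ is reached with at most
$$n\,\big(2d\log(3\kappa)\big)^{O(\log\log(16d))}J\log(2J/\delta)$$
evaluations and operations.
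\end{enumerate}
\end{cor}

\begin{proof}
Item (i) follows from (\ref{costsc}). For (ii), take $\gamma=1/\log(3d)$, so that $d^\gamma<3$.
\end{proof}

For fixed $p\le1/2$, the order of the gap in (ii) cannot be improved at any cost.

\begin{teo}\label{teolow}
Let $p\le1/2$ and $\lambda_n\ge3\lambda_1$. For every algorithm which terminates almost surely,
there are a function and estimates satisfying Assumptions \ref{assf}, \ref{assg} and \ref{asssc}such that the output has gap larger than $\varepsilon_f/5$ with probability at least $1/2$.
\end{teo}

\begin{proof}
Let $\nu=\sqrt{\lambda_1/\varepsilon_f}$ and
$f_\pm(x)=\lambda_1\|x\|^2\pm\varepsilon_f\sin(\nu x^{(1)})$, where $x^{(1)}$ is the first
coordinate of $x$. Both Hessians lie between $\lambda_1I$ and $3\lambda_1I$. Answer every value
request with $\lambda_1\|x\|^2$, and every gradient request with $\nabla f_+(x)$ or
$\nabla f_-(x)$ according to a fair coin. These answers are admissible for both functions, so the
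output has the same law in the two cases. Both minimum values are at most
$(1/4-\sin(1/2))\varepsilon_f<-\varepsilon_f/5$, whereas $f_++f_-\ge0$. Hence every point has gap
larger than $\varepsilon_f/5$ for at least one of the two functions.
\end{proof}

We close with a comparison with earlier work. The closest results are those of
\cite{BFM,BCS,JSX}, which concern the same kind of estimates. They require true iterations to have
probability larger than $1/2$, and their thresholds on the gap are at least of order
$\kappa\varepsilon_f$. Probabilities below $1/2$ are allowed in \cite{GRVZ} with exact values and in
\cite{SX} with noisy values. The accelerated search of \cite{ZLHG} also handles unreliable
gradients, with an accuracy threshold inversely proportional to the strong convexity constant.
These methods judge a gradient by tests on the step it produces. Here a gradient is treated as a
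claimed global lower bound on $f$, which is tested by means of further unreliable gradients.

With function values alone, a gap of order $n\varepsilon_f$ can be reached in polynomial time for
Lipschitz convex functions \cite{BLNR}. By \cite{RL}, the factor $n$ cannot be improved in general,
up to logarithms, with polynomially many evaluations. Theorem \ref{teoball}, with
$\Delta=3\varepsilon_f$, shows that any fixed positive fraction of accurate gradients lowers this
factor to $n^\gamma$, for every fixed $\gamma>0$, in polynomial time.

Returning a list of candidates when most of the data are corrupted is the viewpoint of
list-decodable learning \cite{CSV}, which was applied to stochastic optimization with oblivious
noise in \cite{DKPT}. Building a martingale from repeated convex decompositions is a classical
device in the theory of dentable sets \cite{P}. To our knowledge, its use to shorten lists of cuts
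and the resulting recursion (\ref{fast}) are new.

The exponents in (\ref{costball}) and (\ref{costsc}) are too large for the algorithm to be
practical. We leave two questions open: whether the factor $\log\log d$ can be removed from the
exponent in Corollary \ref{cormain}(ii), and whether the degree in Corollary \ref{cormain}(i) can
be made independent of $p$.

\end{document}
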